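# Optimal 2D compressed learning: measurement and sample complexity of the support matrix machine with bilinear random projections

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma and Chen (2019) bound the excess hinge risk of a support matrix machine (SMM) trained on bilinear measurements $\Phi_1X\Phi_2^T\in\mathbb R^{k_1\times k_2}$. Their bound has order $\sqrt{\delta_{2r}}+N^{-1/4}$, where $N$ is the sample size and $\delta_{2r}$ is a restricted isometry constant. This constant is at least one whenever the data are compressed. We replace their bound by a dimension-free one that is optimal at fixed confidence. Let the data have Frobenius norm at most $R$, and let a reference classifier have spectral norm at most $A$, Frobenius norm at most $B$ and hinge risk at most $H_0$. Put $\varepsilon=RA/\sqrt{\min(k_1,k_2)}+RB/\sqrt{k_1k_2}$. With Gaussian projections, the excess hinge risk of the SMM is at most of order
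$$H_0\,\varepsilon\sqrt{\log(e/H_0)}+e^{-c/\varepsilon^2}+RB\sqrt{H_0/N}+R^2B^2/N .$$
No rank assumption is needed. We prove a lower bound of the same form for every data-independent bilinear projection and every learner, linear or not, even on rank-one data. This determines, up to absolute constants, the numbers of rows, columns and samples that 2D compressed learning requires.

**Keywords** 2D compressed learning · Bilinear random projection · Support matrix machine · Hinge loss · Minimax lower bound

## 1 Introduction

Images, multichannel recordings and many other inputs to classifiers are matrices. The support matrix machine (SMM) of Luo et al. (2015) uses this structure by adding a nuclear norm penalty to the support vector machine (SVM). Large matrices can first be compressed on both sides, as in Kronecker compressed sensing (Duarte and Baraniuk 2012), at far lower cost than a dense projection of the vectorized data. The question is how much accuracy is lost.

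Ma and Chen (2019) studied this question, extending the work of Calderbank et al. (2009) on sparse vectors. For data of rank at most $r$, their Theorem 7 compares the SMM trained on $N$ compressed samples with a fixed classifier $W_0$ on the original data. It bounds the difference of hinge risks by a quantity of order $\sqrt{\delta_{2r}}+N^{-1/4}$. Here $\delta_{2r}$ is the restricted isometry constant of the Kronecker product on matrices of rank at most $2r$. A compressing Kronecker product annihilates a rank-one matrix, so $\delta_{2r}$ is never small (Theorem 2 below).

Stronger guarantees are available for projections drawn independently of the data distribution. Suppose that $\|X\|_F\le R$ and $\|W_0\|_F\le B$. For a dense projection with $m$ rows, Kamath et al. (2020) show that the best achievable Lipschitz loss increases by $O(RB/\sqrt m)$. For data separated by a margin, the classification error decays exponentially in $m$ (Arriaga and Vempala 2006; Balcan et al. 2006). Kabán and Reeve (2024) give general bounds in terms of compressive distortion, and Reeve and Kabán (2021) obtain nearly minimax rates in the sample size for compressive ensembles. For Kronecker products, Johnson–Lindenstrauss estimates can be applied one mode at a time (Ahle et al. 2020; Iwen et al. 2021). Combined with the oracle inequality of Sridharan et al. (2008), these tools give an excess risk of order
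$$\frac{RB}{\sqrt{\min(k_1,k_2)}}+\frac{RB}{\sqrt N}\tag{1}$$
for $k_1\times k_2$ measurements. We regard (1) as the benchmark.

We improve both terms of (1) and show that the result is optimal.

1. **Projection.** Only the spectral norm of $W_0$ is divided by $\sqrt{\min(k_1,k_2)}$. Its Frobenius norm is divided by $\sqrt{k_1k_2}$. Moreover, the loss scales with the risk of $W_0$, up to the square root of a logarithm and an exponentially small term.
2. **Sampling.** The SMM satisfies a multiplicative oracle inequality with high probability and without a factor $\log N$. The sampling error therefore interpolates between $N^{-1/2}$ and $N^{-1}$.
3. **Optimality.** Every term, including the square root of the logarithm, is necessary for all data-independent bilinear projections and all learners.

For example, let $R\|W_0\|_{spec}=O(1)$ and $R^2B^2=s$, and let the target excess risk $\Delta$ be at least the risk of $W_0$. Bound (1) asks for about $s^2/\Delta^4$ measurements and $s/\Delta^2$ samples. The correct orders are $s\log(1/\Delta)+\log^2(1/\Delta)$ measurements and $s/\Delta$ samples.

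The second item has several close predecessors. Zhang (2003) obtains multiplicative bounds for kernel machines in expectation, by leaving one point out. Hanneke and Kontorovich (2026) use a moment estimate to prove a sharp high-probability bound on the classification error of the hard-margin SVM on separable data. Larsen and Schalburg (2025) give tight uniform margin bounds, in which logarithmic factors are unavoidable. We need a high-probability bound on the hinge risk of a soft-margin solution with leading constant one, and we prove it directly.

Section 2 fixes notation and records properties of the SMM. Section 3 analyzes bilinear measurements. Section 4 states the main theorem, Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\langle W,X\rangle=\operatorname{tr}(W^TX)$. The Frobenius, nuclear and spectral norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{spec}$. For a real random variable, $\|Y\|_{L_p}=(\mathbb E|Y|^p)^{1/p}$. The letters $c$ and $K$ denote positive absolute constants that may change between occurrences.

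Samples $(X_i,y_i)$, $i\le N$, are drawn independently from a distribution $P$ on $\mathbb R^{d_1\times d_2}\times\{-1,1\}$. With $h(m)=(1-m)_+$, the hinge risk is $H(W)=\mathbb E\,h(y\langle W,X\rangle)$.

Fix $R>0$, $1/R\le A\le B$ and $0\le H_0\le1$. Let $\mathcal P$ be the class of pairs $(P,W_0)$ such that
$$\|X\|_F\le R\ \text{ a.s.},\qquad \|W_0\|_{spec}\le A,\qquad \|W_0\|_F\le B,\qquad H(W_0)\le H_0 .$$
For measurement dimensions $k_1,k_2$, put
$$k=\min(k_1,k_2),\qquad \varepsilon=\frac{RA}{\sqrt k}+\frac{RB}{\sqrt{k_1k_2}} .$$
Note that $k\ge\varepsilon^{-2}$. Expressions such as $H_0\sqrt{\log(e/H_0)}$ are zero when $H_0=0$.

### 2.2 Support matrix machine

For $\tau\ge0$ let $\Omega(W)=\frac12\|W\|_F^2+\tau\|W\|_*$. Given $C>0$, write $\beta=C/N$ and $x_i=y_iX_i$. For a finite index set $I$ define
$$F_I(W)=\Omega(W)+\beta\sum_{i\in I}h(\langle W,x_i\rangle),\qquad W_I=\arg\min F_I,\qquad \phi_I=\min F_I .$$
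The SMM classifier is $\tilde W=W_{\{1,\dots,N\}}$. We keep $\beta$ fixed as $I$ varies, so $\phi_I$ is nondecreasing in $I$. The population objective is $L(W)=H(W)+\Omega(W)/C$, with minimizer $W^\star$.

We use the following standard consequences of the optimality conditions.

**Theorem 1** *Suppose that $\|x_i\|_F\le\rho$ for all $i\in I$. There are multipliers $\alpha_i^I\in[0,\beta]$ such that*

*(a) $\alpha_i^I=\beta$ whenever $h(\langle W_I,x_i\rangle)>0$;*

*(b) $\sum_{i\in I}\alpha_i^I\le2\phi_I$;*

*(c) $\|W_I-W_S\|_F\le\rho\sum_{i\in I\setminus S}\alpha_i^I$ for every $S\subseteq I$.*

*Proof* See Appendix 1. □

## 3 2D compressed learning

### 3.1 Kronecker compressed sensing

For $\Phi_i\in\mathbb R^{k_i\times d_i}$, the measurement of $X$ is $X_\Phi=\Phi_1X\Phi_2^T$. The restricted isometry constant $\delta_r(\Phi_2\otimes\Phi_1)$ is the supremum of $\big|\|X_\Phi\|_F^2-1\big|$ over matrices of rank at most $r$ and unit Frobenius norm. Rank-one obstructions to restricted isometry are known for tensor-structured measurements (see Suryanarayanan and Rebrova 2025). Here they also obstruct learning.

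**Theorem 2** *Fix $\Phi_1,\Phi_2$ with $k_1<d_1$ or $k_2<d_2$. Then $\delta_r(\Phi_2\otimes\Phi_1)\ge1$ for all $r\ge1$. Moreover, there is a pair $(P,W_0)\in\mathcal P$ with rank-one data and $H(W_0)=0$ for which every function of $X_\Phi$ has hinge risk at least $1$.*

*Proof* Choose unit vectors $u,v$ with $\Phi_1u=0$ or $\Phi_2v=0$. The measurement of $uv^T$ is zero, which proves the first claim. For the second, take $y$ uniform, $X=yRuv^T$ and $W_0=uv^T/R$. □

Thus no fixed compressing pair works for all distributions, and the projection must be drawn independently of $P$. Until Section 5, $\Phi_1$ and $\Phi_2$ are independent of each other and of the data, and $\Phi_i$ has independent $\mathcal N(0,1/k_i)$ entries.

### 3.2 Moment bounds for Kronecker product measurement matrices

In place of restricted isometry we control one inner product at a time. We begin with standard Gaussian estimates; see Vershynin (2018) for the inequalities used in their proof.

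**Lemma 1** *Let $\Phi\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries. Let $M$ be a fixed matrix with $d$ rows, and let $1\le p\le2m$. Then*

*(a) $\mathbb P(\|\Phi M\|_F^2>2\|M\|_F^2)\le e^{-m/8}$;*

*(b) $\big\|\|\Phi M\|_F\big\|_{L_p}\le K\|M\|_F$ and $\big\|\|\Phi M\|_{spec}\big\|_{L_p}\le K(\|M\|_{spec}+\|M\|_F/\sqrt m)$;*

*(c) if $M$ is square, $\|\operatorname{tr}((\Phi^T\Phi-I)M)\|_{L_p}\le K\sqrt{p/m}\,\|M\|_F$.*

*Proof* (a) The ratio $Y=\|\Phi M\|_F^2/\|M\|_F^2$ is a convex combination of $\chi^2_m/m$ variables. Jensen's inequality gives $\mathbb Ee^{mY/4}\le2^{m/2}$. Hence $\mathbb P(Y>2)\le(2/e)^{m/2}\le e^{-m/8}$.

(b) The two means are at most $\|M\|_F$ and, by the Chevet–Gordon inequality, $\|M\|_{spec}+\|M\|_F/\sqrt m$. Both norms are $\|M\|_{spec}/\sqrt m$-Lipschitz functions of the standardized entries, so Gaussian concentration gives the claim.

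(c) After symmetrizing and diagonalizing $M$, the trace has the law of $m^{-1}\sum_{i\le m}\sum_j\lambda_j(g_{ij}^2-1)$. Here the $g_{ij}$ are independent standard Gaussians and $\sum_j\lambda_j^2\le\|M\|_F^2$. Bernstein's inequality bounds its $L_p$ norm by $K(\sqrt{p/m}+p/m)\|M\|_F$. □

The next lemma is the source of the two scales in $\varepsilon$. After the first projection, we measure the classifier in spectral norm and the sample in Frobenius norm. Estimates of this mixed type also underlie stable-rank bounds for sketched matrix products (Cohen et al. 2016).

**Lemma 2** *Let $\|X\|_F\le R$, $\|W\|_{spec}\le A$ and $\|W\|_F\le B$. Put $\xi=\langle\Phi_1W\Phi_2^T,X_\Phi\rangle-\langle W,X\rangle$. There is an absolute constant $K_1\ge1$ such that*
$$\|\xi\|_{L_p}\le K_1\varepsilon\sqrt p\qquad(1\le p\le k).$$

*Proof* With $G_i=\Phi_i^T\Phi_i$,
$$\xi=\operatorname{tr}\big((G_1-I)XG_2W^T\big)+\operatorname{tr}\big((G_2-I)W^TX\big).$$
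Since $\|W^TX\|_F\le RA$, Lemma 1(c) bounds the second term in $L_p$ by $KRA\sqrt{p/k_2}$. For the first term, condition on $\Phi_2$, apply Lemma 1(c), and use
$$\|XG_2W^T\|_F\le\|\Phi_2X^T\|_F\,\|\Phi_2W^T\|_{spec}.$$
The Cauchy–Schwarz inequality and Lemma 1(b) with exponent $2p$ then give the bound $K\sqrt{p/k_1}\,R(A+B/\sqrt{k_2})$. □

To keep the compressed samples bounded, we shrink any unusually large measurement:
$$\bar X_\Phi=X_\Phi\min\{1,\,2R/\|X_\Phi\|_F\}.$$
This never changes the label predicted by a linear classifier. By Lemma 1(a), applied twice,
$$\mathbb P(\bar X_\Phi\ne X_\Phi)\le2e^{-k/8}.\tag{2}$$
We write $H_\Phi$, $L_\Phi$ and $\tilde W_\Phi$ for the hinge risk, population objective and SMM classifier of the data $(\bar X_\Phi,y)$, given $\Phi_1,\Phi_2$. Remark 1 shows when the shrinking can be omitted.

## 4 Theoretical results

As in Calderbank et al. (2009) and Ma and Chen (2019), the argument passes through a projected classifier. We project $W_0$ itself and enlarge it slightly, so that the added margin absorbs most of the distortion.

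**Theorem 3** *Let $(P,W_0)\in\mathcal P$, $0<\delta<1$ and $\varepsilon^2\log(e/\delta)\le c$. With probability at least $1-\delta$ over $\Phi_1,\Phi_2$, some $V\in\mathbb R^{k_1\times k_2}$ satisfies $\Omega(V)\le16\,\Omega(W_0)$ and*
$$H_\Phi(V)\le H(W_0)+K\Big(H_0\varepsilon\sqrt{\log\tfrac{e}{H_0\delta}}+e^{-c/\varepsilon^2}\Big).$$

*Proof* See Appendix 2. □

Next we compare the trained classifier with the population minimizer. In the notation below, the inequality of Sridharan et al. (2008) gives an error of order $\theta$. We gain the factor $L(W^\star)+p/N$, which is never larger than $2$.

**Theorem 4** *Let the data satisfy $\|X\|_F\le\rho$ almost surely. Let $p\in\{1,\dots,N\}$, and suppose that $\theta:=pC\rho^2/N\le1$. For every $\tau\ge0$,*
$$\big\|L(\tilde W)-L(W^\star)\big\|_{L_p}\le K\theta\Big(L(W^\star)+\frac pN\Big).$$

*Proof* See Appendix 3. □

Together these give the main result.

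**Theorem 5** *Let $(P,W_0)\in\mathcal P$, $\tau\ge0$ and $0<\delta<1$. Choose $\Omega_0\ge\max\{\Omega(W_0),1/(2R^2)\}$ and put*
$$p=\lceil\log(2/\delta)\rceil,\qquad \nu=\frac{R^2\Omega_0\,p}{N}.$$
*Suppose that $\varepsilon^2\log(e/\delta)\le c$ and $\nu\le1/2$. For any fixed $\theta\in(0,1]$, train the SMM on the compressed sample with $C=\theta N/(4pR^2)$. With probability at least $1-\delta$ over the projections and the sample,*
$$H_\Phi(\tilde W_\Phi)\le H(W_0)+K\Big(H_0\varepsilon\sqrt{\log\tfrac{e}{H_0\delta}}+e^{-c/\varepsilon^2}+\theta H_0+\frac\nu\theta\Big).\tag{3}$$
*In particular, $\theta=\min\{1,\sqrt{\nu/H_0}\}$ gives*
$$H_\Phi(\tilde W_\Phi)\le H(W_0)+K\Big(H_0\varepsilon\sqrt{\log\tfrac{e}{H_0\delta}}+e^{-c/\varepsilon^2}+\sqrt{H_0\nu}+\nu\Big).\tag{4}$$

*Proof* See Appendix 4. □

Neither $d_1,d_2$ nor the rank of the data appears. If $\tau\|W_0\|_*\le B^2$, we may take $\Omega_0=3B^2/2$. At fixed confidence, the excess in (4) is then at most a constant multiple of (1). It is much smaller when $A\ll B$ and $k$ is the bottleneck, or when $H_0$ is small.

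**Remark 1** If $k\ge K\log(eN/\delta)$, Theorem 5 holds with probability $1-3\delta$ for the SMM trained and tested on $X_\Phi$ itself. Indeed, by (2), with probability $1-\delta$ no training measurement is shrunk. Comparison with $W=0$ gives $\|\tilde W_\Phi\|_F\le\sqrt{2C}\le\sqrt N/R$. Also $\mathbb E\|X_\Phi-\bar X_\Phi\|_F\le\sqrt2Re^{-k/16}$, by (2) and the Cauchy–Schwarz inequality. By Markov's inequality, with probability $1-\delta$ the two test risks differ by at most $\sqrt{2N}e^{-k/16}/\delta\le1/N\le2\nu$.

## 5 Optimality

We now allow $(\Phi_1,\Phi_2)$ to have any joint distribution that does not depend on $P$ or on the sample. A classifier may be any measurable function $f$ of $X_\Phi$, and we write $\mathcal H_\Phi(f)=\mathbb E\,h(yf(X_\Phi))$ for its risk given the projections. The first lower bound applies even to a learner that knows $P$.

**Theorem 6** *Suppose that $RA\ge8$, $\varepsilon\le c$ and $\min(d_1,d_2)\ge\max\{Kk,B^2/A^2\}$. For every distribution of $(\Phi_1,\Phi_2)$ there is a pair $(P,W_0)\in\mathcal P$, with data of rank at most one, such that with probability at least $1/2$,*
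$$\inf_f\mathcal H_\Phi(f)\ge H(W_0)+c\Big(H_0\varepsilon\sqrt{\log(e/H_0)}+e^{-K/\varepsilon^2}\Big).$$

*Proof* See Appendix 5. □

The proof places a light negative component between two positive components. The classifier $W_0$ profits from the small differences between their margins. After compression, the positive density dominates the negative one on almost all of the negative component, so no classifier can do appreciably better than the constant $+1$.

The sampling terms are necessary by the classical argument of Devroye and Lugosi (1995), which we adapt for completeness.

**Theorem 7** *Suppose that $RB\ge2$ and $\min(d_1,d_2,N)\ge R^2B^2$. For every distribution of $(\Phi_1,\Phi_2)$ and every learner $\hat f$ there is a pair $(P,W_0)\in\mathcal P$, with rank-one data, such that with probability at least $1/7$,*
$$\mathcal H_\Phi(\hat f)\ge H(W_0)+c\Big(RB\sqrt{H_0/N}+R^2B^2/N\Big).$$

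*Proof* See Appendix 6. □

Call $(k_1,k_2,N)$ *sufficient for accuracy $\Delta$* if, for all $d_1,d_2$, some random bilinear projection and some learner achieve $\mathcal H_\Phi(\hat f)\le H(W_0)+\Delta$ with probability at least $9/10$ on every pair in $\mathcal P$.

**Corollary 1** *Let $RA\ge8$ and $0<\Delta\le c$, and put*
$$\Lambda=\frac{H_0^2}{\Delta^2}\log\frac e{H_0}+\log\frac1\Delta .$$
*Consider the conditions*
$$\min(k_1,k_2)\ge\kappa R^2A^2\Lambda,\qquad k_1k_2\ge\kappa R^2B^2\Lambda,\qquad N\ge\kappa R^2B^2\,\frac{H_0+\Delta}{\Delta^2}.\tag{5}$$
*If (5) holds with $\kappa=K$, the triple is sufficient for accuracy $\Delta$. Gaussian projections and the SMM achieve this accuracy for any $\tau\ge0$ with $\tau\|W_0\|_*\le B^2$. Conversely, every sufficient triple satisfies (5) with $\kappa=c$, even if the data are restricted to rank at most one.*

*Proof* The first claim is (4) with $\delta=1/10$ and $\Omega_0=3B^2/2$.

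For the converse, note that a sufficient triple stays sufficient when its entries increase, since we can add zero rows and ignore samples. Let $c_0$ be the threshold for $\varepsilon$ in Theorem 6. If $\varepsilon>c_0$, double both $k_1$ and $k_2$ until $\varepsilon\in(c_0/2,c_0]$. Theorem 6 then bounds $\Delta$ below by an absolute constant, which is impossible for small $\Delta$. If $N<R^2B^2$, raising $N$ to $\lceil R^2B^2\rceil$ gives the same contradiction through Theorem 7.

Hence both theorems apply to the original triple. Theorem 6 gives $\varepsilon^{-2}\ge c\Lambda$, which implies the first two conditions. Theorem 7 gives the third. □

The least total number of measurements is therefore
$$k_1k_2\asymp\max\{R^4A^4\Lambda^2,\ R^2B^2\Lambda\}.\tag{6}$$

**Remark 2** The proofs also cover vector data, a single projection with $m$ rows, and $\tau=0$, with $\varepsilon=RB/\sqrt m$. For the upper bound, Lemma 1(c) replaces Lemma 2. For Theorem 6, take $A=B$ in Case 1 of Appendix 5, which uses only one column of the data. Thus $m\asymp R^2B^2\Lambda$ is optimal among data-independent linear maps. For the hinge loss this sharpens the bound $O(R^2B^2/\Delta^2)$ of Kamath et al. (2020). By (6), bilinear measurements reach this count exactly when $B^2/A^2$ is at least of order $R^2A^2\Lambda$. For $A=B$, where the hard classifier has rank one, they need its square.

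## 6 Conclusion

We have determined the numbers of rows, columns and samples needed to learn from bilinear measurements, and shown that the SMM with Gaussian projections attains them. The spectral norm of the reference classifier governs the shorter side of the measurement, and its Frobenius norm governs the area. Low rank of the data does not help in the worst case.

The optimality statements concern fixed confidence, $RA\ge8$ and large ambient dimensions. We do not claim that the dependence of (4) on $\delta$ is optimal. The choice of $C$ in (4) uses the bounds $H_0$ and $\Omega_0$.

## Appendices

### Appendix 1: The proof of Theorem 1

Write $m_i=\langle W_I,x_i\rangle$. The condition $0\in\partial F_I(W_I)$ gives numbers $\alpha_i\in[0,\beta]$, equal to $\beta$ if $m_i<1$ and to $0$ if $m_i>1$, such that $\sum_i\alpha_ix_i\in\partial\Omega(W_I)$. This proves (a).

For every $v\in\partial\Omega(W)$,
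$$\langle v,W\rangle=\|W\|_F^2+\tau\|W\|_*\le2\Omega(W).\tag{7}$$
Since $\alpha_i=\alpha_im_i+\beta h(m_i)$, summing over $i$ gives (b).

Finally, $\sum_{i\in I\setminus S}\alpha_ix_i\in\partial F_S(W_I)$ and $0\in\partial F_S(W_S)$. The function $F_S$ is $1$-strongly convex, so $\|W_I-W_S\|_F\le\|\sum_{i\in I\setminus S}\alpha_ix_i\|_F$. This gives (c). □

### Appendix 2: The proof of Theorem 3

Let $c_1=(2eK_1)^{-2}\le1/29$ and assume $\varepsilon^2\log(e/\delta)\le c_1/2$. Set
$$q=\min\Big\{\log\frac e{H_0\delta},\ \frac{c_1}{\varepsilon^2}\Big\},\qquad \lambda=eK_1\varepsilon\sqrt q,\qquad V=\frac{\Phi_1W_0\Phi_2^T}{1-\lambda}.$$
Then $1\le q\le k$ and $\lambda\le1/2$.

Let $m=y\langle W_0,X\rangle$, and let $\xi$ be as in Lemma 2 with $W=W_0$. We have
$$h(y\langle V,X_\Phi\rangle)=\frac{(1-\lambda-m-y\xi)_+}{1-\lambda}\le(1+2\lambda)h(m)+2(|\xi|-\lambda)_+ .$$
By convexity, $h(sz)\le h(z)+\mathbf 1\{s<1\}$ for $s\in[0,1]$ and $z\in\mathbb R$. Hence
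$$H_\Phi(V)\le H(W_0)+2\lambda H_0+Y,\qquad Y=2\,\mathbb E_X(|\xi|-\lambda)_++\mathbb P_X(\bar X_\Phi\ne X_\Phi).$$
Since $(|\xi|-\lambda)_+\le\lambda(|\xi|/\lambda)^q$, Lemma 2, (2) and $k\ge\varepsilon^{-2}$ give
$$\mathbb EY\le2\lambda e^{-q}+2e^{-k/8}\le\lambda H_0\delta+3e^{-c_1/\varepsilon^2}.$$
By Markov's inequality, $Y\le2\lambda H_0+6e^{-c_1/(2\varepsilon^2)}$ with probability at least $1-\delta/2$. This proves the risk bound.

By the singular value decomposition, $W_0=M_1M_2^T$ with $\|M_1\|_F^2=\|M_2\|_F^2=\|W_0\|_*$. Four applications of Lemma 1(a) give
$$\|\Phi_1W_0\Phi_2^T\|_F^2\le4\|W_0\|_F^2,\qquad \|\Phi_1W_0\Phi_2^T\|_*\le\|\Phi_1M_1\|_F\|\Phi_2M_2\|_F\le2\|W_0\|_*,$$
except with probability $4e^{-k/8}$. This is at most $\delta/2$ because $k\ge58\log(e/\delta)$. As $(1-\lambda)^{-1}\le2$, we get $\Omega(V)\le16\,\Omega(W_0)$. □

### Appendix 3: The proof of Theorem 4

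We express $p$th moments of test losses by leaving out $p$ points, a device familiar from scenario optimization (Campi and Garatti 2008). The main step is a deterministic inequality. Throughout, $T=\{1,\dots,N+p\}$ and $\theta=p\beta\rho^2$.

**Lemma 3** *Fix $x_i$, $i\in T$, with $\|x_i\|_F\le\rho$. If $J$ is a uniformly random $p$-element subset of $T$, then*
$$\mathbb E_J\prod_{j\in J}\min\{h(\langle W_{T\setminus J},x_j\rangle),\theta\}\le(2e\theta\phi_T/C)^p .$$

*Proof* Fix multipliers as in Theorem 1 for every subset of $T$. First fix $J$ and put $S=T\setminus J$. For $j\in J$ and $I\subseteq J$ let
$$b_j=\frac{h(\langle W_S,x_j\rangle)}{\beta\rho^2},\qquad s_I=\frac1\beta\sum_{j\in I}\alpha_j^{S\cup I}.$$
By Theorem 1(c), $h(\langle W_{S\cup I},x_j\rangle)\ge\beta\rho^2(b_j-s_I)$. By Theorem 1(a), each $j\in I$ with $b_j>s_I$ therefore contributes $1$ to $s_I$. So there are at most $s_I$ such indices. Consequently,
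$$s_I\le t\quad\Longrightarrow\quad|I|\le\#\{j\in J:b_j\le t\}+t .$$

Take any chain $I_1\subset\dots\subset I_p=J$ with $|I_l|=l$. Apply the last implication to the largest $l$, if any, with $s_{I_l}\le t$. This gives
$$\#\{l:s_{I_l}\le t\}\le\#\{j\in J:b_j\le t\}+t\qquad(t>0).$$
Integrate against $dt/t$ over $(0,p)$, using $\int_0^p\mathbf 1\{v\le t\}\,dt/t=\log(p/\min\{v,p\})$. We obtain
$$\prod_{j\in J}\min\{b_j,p\}\le e^p\prod_{l=1}^ps_{I_l}.\tag{8}$$
If some $b_j$ vanishes, (8) holds trivially.

Define $\Pi(\emptyset)=1$ and $\Pi(I)=\sum_{j\in I}\beta^{-1}\alpha_j^{S\cup I}\,\Pi(I\setminus\{j\})$. Then $\Pi(I)\ge s_I\min_{j\in I}\Pi(I\setminus\{j\})$. Hence $\Pi(J)\ge\prod_ls_{I_l}$ for some chain. Expanding $\Pi(J)$ and using (8),
$$\prod_{j\in J}\min\{b_j,p\}\le e^p\sum_{(j_1,\dots,j_p)}\ \prod_{l=1}^p\beta^{-1}\alpha_{j_l}^{S\cup\{j_1,\dots,j_l\}},\tag{9}$$
where the sum is over all orderings of $J$.

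Now let $\pi$ be a uniform permutation of $T$ and put $T_n=\{\pi(1),\dots,\pi(n)\}$. The average over $J$ of the sum in (9) equals
$$p!\ \mathbb E_\pi\prod_{n=N+1}^{N+p}\beta^{-1}\alpha^{T_n}_{\pi(n)} .$$
Given $\pi(n+1),\dots,\pi(N+p)$, the set $T_n$ and all factors with index above $n$ are determined, and $\pi(n)$ is uniform on $T_n$. By Theorem 1(b), the $n$th factor has conditional mean at most $2\phi_{T_n}/(n\beta)\le2\phi_T/C$. Removing the factors in the order $n=N+1,\dots,N+p$ bounds the last display by $(2p\phi_T/C)^p$. Multiplying (9) by $(\beta\rho^2)^p$ completes the proof. □

We also use the following inequality of Pinelis (1994). If $Y_i$ are independent centered random vectors in a Hilbert space, $\|Y_i\|\le b$ and $q\ge1$, then
$$\Big\|\,\big\|\textstyle\sum_iY_i\big\|\,\Big\|_{L_q}\le K\Big(\sqrt{q\textstyle\sum_i\mathbb E\|Y_i\|^2}+qb\Big).\tag{10}$$

*Step 1: decomposition of the excess objective.* Let $x_i$, $i\in T$, be independent copies of $x=yX$. Let $S=\{1,\dots,N\}$ and $L^\star=L(W^\star)$.

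Subdifferentiation commutes with expectation for this convex Lipschitz loss (Rockafellar and Wets 1982). So there is a measurable $a(x)\in[0,1]$ such that
$$a(x)(1-\langle W^\star,x\rangle)=h(\langle W^\star,x\rangle),\qquad v^\star:=C\,\mathbb E[a(x)x]\in\partial\Omega(W^\star).$$
By (7), $\mathbb Ea=H(W^\star)+\langle v^\star,W^\star\rangle/C\le2L^\star$.

With $m=\langle W,x\rangle$ and $t\ge0$, define
$$D_t(W,x)=(1-a(x))(1-m-t)_++a(x)(m-1-t)_+,$$
$$\mathcal B(W)=\Omega(W)-\Omega(W^\star)-\langle v^\star,W-W^\star\rangle\ \ge\ \tfrac12\|W-W^\star\|_F^2 .$$
Then $D_0(W,x)=h(m)-h(\langle W^\star,x\rangle)+a(x)\langle W-W^\star,x\rangle$, and hence
$$L(W)-L^\star=\mathbb E_xD_0(W,x)+\mathcal B(W)/C .$$
Also $D_0\le D_\theta+\min\{h(m),\theta\}+\theta a$. Therefore
$$0\le L(W_S)-L^\star\le\mathbb E_xD_\theta(W_S,x)+\mathbb E_x\min\{h(\langle W_S,x\rangle),\theta\}+\mathcal B(W_S)/C+2\theta L^\star.\tag{11}$$
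It remains to bound the first three terms in $L_p$ by $K\theta(L^\star+p/N)$.

*Step 2: the third term.* For $I\in\{S,T\}$ put $g_I=N^{-1}\sum_{i\in I}a(x_i)x_i-\mathbb E[a(x)x]$. The inequality $F_I(W_I)\le F_I(W^\star)$ yields
$$\frac1N\sum_{i\in I}D_0(W_I,x_i)+\frac{\mathcal B(W_I)}C\le\langle g_I,W_I-W^\star\rangle\le C\|g_I\|_F^2+\frac{\mathcal B(W_I)}{2C}.\tag{12}$$
We have $\mathbb E\|a(x)x\|_F^2\le2\rho^2L^\star$ and $\|g_T-g_S\|_F\le\rho p/N$. Thus (10) with $q=2p$ gives
$$\big\|C\|g_I\|_F^2\big\|_{L_p}\le K\theta(L^\star+p/N),\qquad I\in\{S,T\}.\tag{13}$$
By (12), $\mathcal B(W_S)/C\le2C\|g_S\|_F^2$, so (13) bounds this term.

*Step 3: the first term.* Theorem 1(c) gives $|\langle W_S-W_T,x_j\rangle|\le\theta$. Hence $D_\theta(W_S,x_j)\le D_0(W_T,x_j)$, and by independence
$$\mathbb E\big(\mathbb E_xD_\theta(W_S,x)\big)^p=\mathbb E\prod_{j>N}D_\theta(W_S,x_j)\le\mathbb E\prod_{j>N}D_0(W_T,x_j).$$
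By exchangeability, the last product may be replaced by its average over ordered $p$-tuples of distinct indices in $T$. There are at least $N^p$ such tuples, so this average is at most $(N^{-1}\sum_{i\in T}D_0(W_T,x_i))^p$. Now apply (12) and (13) with $I=T$.

*Step 4: the second term.* The same product representation, exchangeability and Lemma 3 give
$$\big\|\mathbb E_x\min\{h(\langle W_S,x\rangle),\theta\}\big\|_{L_p}\le2e\theta\,\|\phi_T/C\|_{L_p}.$$
Moreover, $\phi_T/C\le L^\star+N^{-1}\sum_{i\in T}h(\langle W^\star,x_i\rangle)$. There are at most $2N$ summands. Each has mean at most $L^\star$ and lies in $[0,b]$, where $b=1+\rho\sqrt{2CL^\star}$. By (10),
$$\|\phi_T/C\|_{L_p}\le K\Big(L^\star+\frac{pb}N\Big)=K\Big(L^\star+\frac pN+\sqrt{2\theta L^\star p/N}\Big).$$
Since $\theta\le1$, this is at most a constant multiple of $L^\star+p/N$. Substituting the three bounds in (11) proves the theorem. □

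### Appendix 4: The proof of Theorem 5

Since $R^2\Omega_0\ge1/2$, we have $p/N\le2\nu\le1$. Condition on the projections and apply Theorem 4 to $(\bar X_\Phi,y)$ with $\rho=2R$. The choice of $C$ makes the two definitions of $\theta$ agree. By Markov's inequality, with probability at least $1-e^{-p}\ge1-\delta/2$,
$$H_\Phi(\tilde W_\Phi)\le L_\Phi(\tilde W_\Phi)\le(1+K\theta)\min_VL_\Phi(V)+K\theta p/N .$$
By Theorem 3 with $\delta/2$ in place of $\delta$, with probability at least $1-\delta/2$,
$$\min_VL_\Phi(V)\le H(W_0)+K\Big(H_0\varepsilon\sqrt{\log\tfrac e{H_0\delta}}+e^{-c/\varepsilon^2}\Big)+\frac{16\,\Omega_0}C .$$
Now $\Omega_0/C=4\nu/\theta$, $\theta p/N\le2\nu/\theta$ and $H(W_0)\le H_0$. This proves (3). For the stated choice of $\theta$ we have $\theta H_0+\nu/\theta\le2\sqrt{H_0\nu}+\nu$, which gives (4). □

### Appendix 5: The proof of Theorem 6

By scaling and transposition, assume $R=1$ and $k_1\le k_2$. Fix $M=10^6$. As in other lower bounds for sketches (Li and Woodruff 2016), we use rotation invariance to treat all projections at once. The next lemma constructs distributions whose margins are concentrated before compression but hard to distinguish afterwards.

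**Lemma 4** *There are numbers $\varepsilon_0\in[\varepsilon/(2\sqrt M),\varepsilon]$ and $0<\eta\le\varepsilon_0/\sqrt M$, and a random matrix $W$ with $\|W\|_{spec}=A$ and $\|W\|_F\le B$, with the following property. Given $W$, there are distributions $Q_z$, $|z|\le2$, on matrices of rank at most one such that:*

*(a) $Q_z(\|X\|_F>1)\le2e^{-8/\eta^2}$.*

*(b) Under $Q_z$, the variable $\zeta=\langle W,X\rangle-z$ satisfies $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2\eta^2/2}$ for $|\lambda|\le\eta^{-2}$. In particular, $\mathbb E|\zeta|\le\eta$.*

*(c) For each fixed $(\Phi_1,\Phi_2)$, the measurement $X_\Phi$ is a function, not depending on $z$, of a Gaussian vector $Z$ with density $q_z$. With probability at least $1/2$ over $W$, we have $\mathrm{KL}(q_2\|q_{-2})\le200/\varepsilon_0^2$ and, whenever $s\ge0$ and $|z|+s\le2$,*
$$\mathbb P_{Z\sim q_z}\Big(q_z(Z)^2\le e^{200s^2/\varepsilon_0^2}\,q_{z+s}(Z)\,q_{z-s}(Z)\Big)\ge1-e^{-1/\varepsilon_0^2}.\tag{14}$$

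*Proof* All matrices below are supported on the leading $n\times n$ block, with $n$ specified in each case. Let the columns of $U_i$ be an orthonormal basis of the row space of the first $n$ columns of $\Phi_i$. There are at most $k_i$ of them.

*Case 1: $B^2/A^2<Mk_2$.* Put $n=Mk_1$, $\varepsilon_0=A/\sqrt{k_1}$ and $\eta=A/\sqrt n$. Then $\varepsilon_0\le\varepsilon\le(1+\sqrt M)\varepsilon_0$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^n$, and set
$$W=A\omega e_1^T,\qquad X=ue_1^T,\qquad u=\frac zA\omega+\frac g{2\sqrt n},\qquad g\sim\mathcal N(0,I_n).$$
Since $A\ge8$, we have $\|u\|\le1$ whenever $\|g\|^2\le2n$. This fails with probability at most $e^{-n/8}\le e^{-8/\eta^2}$, proving (a). Since $\zeta\sim\mathcal N(0,\eta^2/4)$, (b) holds.

Take $Z=2\sqrt n\,U_1^Tu\sim\mathcal N(z\mu,I)$, where $\mu=2\sqrt n\,U_1^T\omega/A$. We have $\mathbb E\|\mu\|^2\le4/\varepsilon_0^2$, so $\|\mu\|^2\le8/\varepsilon_0^2$ with probability at least $1/2$. Part (c) follows from
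$$\mathrm{KL}(q_2\|q_{-2})=8\|\mu\|^2,\qquad q_z^2=e^{s^2\|\mu\|^2}q_{z+s}\,q_{z-s}.$$

*Case 2: $B^2/A^2\ge Mk_2$.* Put $n=\lfloor B^2/A^2\rfloor\ge Mk_2$, $\varepsilon_0=A\sqrt{n/(k_1k_2)}$ and $\eta=A/\sqrt n$. Then $\varepsilon_0\le\varepsilon\le(1+\sqrt2)\varepsilon_0$ and $\eta\le A/\sqrt{Mk_1}\le\varepsilon_0/\sqrt M$.

Let $O$ be a Haar-distributed orthogonal $n\times n$ matrix, and put $r=2z/A\in[-1/2,1/2]$. Let $u,v$ be jointly Gaussian, each with law $\mathcal N(0,I_n)$, and with $\mathbb E[uv^T]=rO$. Set
$$W=AO,\qquad X=\frac{uv^T}{2n}.$$
We have $\|X\|_F\le1$ whenever $\|u\|^2,\|v\|^2\le2n$, which proves (a).

The pairs $(u_i,(Ov)_i)$ are independent, each with correlation $r$. Thus $\zeta$ has the law of
$$\frac A{4n}\sum_{i\le n}\big[(1+r)(g_i^2-1)-(1-r)(g_i'^2-1)\big],$$
with independent standard Gaussians $g_i,g_i'$. For $|t|\le1/4$ we have $\log\mathbb Ee^{t(g_1^2-1)}\le2t^2$. Hence $\log\mathbb Ee^{\lambda\zeta}\le\frac5{16}\lambda^2\eta^2$ for $|\lambda|\le2n/(3A)$. This range contains $|\lambda|\le\eta^{-2}$, proving (b).

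Take $Z=(U_1^Tu,U_2^Tv)\sim\mathcal N(0,I+z\Gamma)$, where
$$\Gamma=\frac2A\begin{pmatrix}0&U_1^TOU_2\\U_2^TO^TU_1&0\end{pmatrix}.$$
The eigenvalues $\gamma_i$ of $\Gamma$ lie in $[-1/4,1/4]$. Each entry of $U_1^TOU_2$ has second moment $1/n$, so $\mathbb E\|\Gamma\|_F^2\le8/\varepsilon_0^2$. With probability at least $1/2$, therefore, $\sum_i\gamma_i^2\le16/\varepsilon_0^2$. On this event,
$$\mathrm{KL}(q_2\|q_{-2})+\mathrm{KL}(q_{-2}\|q_2)=\sum_i\frac{8\gamma_i^2}{1-4\gamma_i^2}\le\frac{200}{\varepsilon_0^2}.$$

To prove (14), work in an eigenbasis of $\Gamma$. Put $\sigma_i=1+z\gamma_i$ and $\sigma_i^\pm=\sigma_i\pm s\gamma_i\ge1/2$. Since $\sigma_i^+\sigma_i^-\le\sigma_i^2$,
$$\log\frac{q_z(Z)^2}{q_{z+s}(Z)q_{z-s}(Z)}=\sum_i\Big[\frac12\log\frac{\sigma_i^+\sigma_i^-}{\sigma_i^2}+\frac{s^2\gamma_i^2}{\sigma_i^+\sigma_i^-}\,\frac{Z_i^2}{\sigma_i}\Big]\le s^2Y,$$
where $Y=\sum_i4\gamma_i^2Z_i^2/\sigma_i$. Under $q_z$, the variables $Z_i^2/\sigma_i$ are independent $\chi^2_1$, and $4\gamma_i^2\le1/4$. Hence $\mathbb Ee^Y\le\exp(8\sum_i\gamma_i^2)\le e^{128/\varepsilon_0^2}$. Markov's inequality gives (14). □

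By Fubini's theorem, we can fix a value $W_0$ of $W$ for which the conclusions of (c) hold with probability at least $1/2$ over $(\Phi_1,\Phi_2)$. We work on that event and assume $\varepsilon\le1/1200$. The distributions constructed below depend on $W_0$ but not on the realized projections.

Two observations will be used. First, truncating $f$ to $[-1,1]$ cannot increase its hinge loss, so we assume $|f|\le1$. If $p_\pm$ are the joint densities of $Z$ and $y=\pm1$, then
$$\mathcal H_\Phi(f)=\int\big[p_+(1-f)+p_-(1+f)\big]\ge2\int\min\{p_+,p_-\}.\tag{15}$$
Second, let $X_*$ be the outer product of a leading pair of unit singular vectors of $W_0$. The example $(X_*,+1)$ has unit norm and rank one, and $W_0$ has zero loss on it. We say that an example is *replaced* if it is changed to $(X_*,+1)$. Replacing examples of total probability $b$ does not increase $H(W_0)$, and it decreases $\mathcal H_\Phi(f)$ by at most $2b$.

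*Step 1: the exponential term.* Let $y$ be uniform and $X\sim Q_{2y}$. Replace every example with $\|X\|_F>1$ or $y\langle W_0,X\rangle<1$. By Lemma 4(a) and (b), these have probability at most $3e^{-1/(2\eta^2)}$. The resulting pair belongs to $\mathcal P$ and has $H(W_0)=0$.

The Bretagnolle–Huber inequality states that $\int\min\{q,q'\}\ge\frac12e^{-\mathrm{KL}(q\|q')}$ (Tsybakov 2009, Lemma 2.6). Together with (15), it gives
$$\inf_f\mathcal H_\Phi(f)\ge\tfrac12e^{-200/\varepsilon_0^2}-6e^{-M/(2\varepsilon_0^2)}\ge\tfrac14e^{-200/\varepsilon_0^2}.\tag{16}$$

*Step 2: the term involving $H_0$.* Assume $H_0>0$ and put $\ell=\log(e/H_0)\ge1$. If $\varepsilon_0^2\ell>400$, then
$$H_0\varepsilon_0\sqrt\ell\le e^{1-\ell/2}\le e^{1-200/\varepsilon_0^2},$$
and (16) already suffices. Otherwise set
$$t=\frac{\varepsilon_0\sqrt\ell}{30}\le\frac23,\qquad w=\frac{e^{-\ell}}4=\frac{H_0}{4e}.$$
Note that $t^2/\eta^2\ge1000\,\ell$. Consider the following mixture.

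| Label | Law of $X$ | Weight |
|---|---|---|
| $+1$ | $Q_{1+t}$ | $1-9w/8$ |
| $-1$ | $Q_{1-t}$ | $w$ |
| $+1$ | $Q_{1-3t}$ | $w/8$ |

Let $P$ be obtained by replacing the examples with $\|X\|_F>1$. Their probability is at most
$$2e^{-8/\eta^2}\le2\eta^2e^{-1/\eta^2}\le\frac{2t}{1000}e^{-\ell}=\frac{wt}{125}.$$

We first bound the risk of $W_0$. Use $z_+\le e^{\lambda z}/\lambda$ with $\lambda=t/\eta^2$. Under $Q_{1+t}$, Lemma 4(b) gives
$$\mathbb E(-\zeta-t)_+\le\frac{\eta^2}te^{-t^2/(2\eta^2)}\le\frac{wt}{250}.$$
Since $\eta\le t/30$, it follows that
$$H(W_0)\le\frac{wt}{250}+w(2-t+\eta)+\frac w8(3t+\eta)\le2w-0.58\,wt.\tag{17}$$
In particular $H(W_0)\le H_0$, so $(P,W_0)\in\mathcal P$.

Next apply (14) with $z=1-t$ and $s=2t$, for which $200s^2/\varepsilon_0^2\le\ell$. On the event in (14), the densities of the mixture before replacement satisfy
$$p_+\ge\tfrac12q_{1+t}+\tfrac w8q_{1-3t}\ge\tfrac{\sqrt w}2\sqrt{q_{1+t}\,q_{1-3t}}\ge\tfrac{\sqrt w}2e^{-\ell/2}q_{1-t}=wq_{1-t}=p_- .$$
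Also $2e^{-1/\varepsilon_0^2}\le2\varepsilon_0^2\le t/20$. By (15) and the bound on the replaced mass,
$$\inf_f\mathcal H_\Phi(f)\ge2w(1-e^{-1/\varepsilon_0^2})-\frac{2wt}{125}\ge2w-0.07\,wt .$$
Subtracting (17) gives
$$\inf_f\mathcal H_\Phi(f)-H(W_0)\ge\frac{wt}2=\frac{H_0\varepsilon_0\sqrt\ell}{240e}.\tag{18}$$

Choose the distribution that gives the larger of (16) and (18). Since $\varepsilon_0\ge\varepsilon/(2\sqrt M)$ and $M$ is an absolute constant, the theorem follows. □

### Appendix 6: The proof of Theorem 7

Assume $R=1$ and put $m=\lfloor B^2\rfloor-1\ge B^2/2$. For $\sigma\in\{-1,1\}^m$ and $\pi,\gamma\in(0,1]$, define $P_\sigma$ as follows. Each matrix $e_ie_i^T$, $i\le m$, has probability $\pi/m$ and label mean $\gamma\sigma_i$. The matrix $e_{m+1}e_{m+1}^T$ has probability $1-\pi$ and label $+1$.

The classifier $W_\sigma=\operatorname{diag}(\sigma,1,0,\dots)$ has spectral norm $1\le A$, Frobenius norm at most $B$ and risk $\pi(1-\gamma)$. Choose
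$$(\pi,\gamma)=\begin{cases}\big(m/(2N),\ 1\big)&\text{if }H_0<m/N,\\[2pt]\big(H_0,\ \tfrac14\sqrt{m/(NH_0)}\big)&\text{otherwise.}\end{cases}$$
In both cases $(P_\sigma,W_\sigma)\in\mathcal P$ and $\pi\gamma\ge c(B\sqrt{H_0/N}+B^2/N)$.

Flipping one sign $\sigma_i$ changes the law of the sample by at most $1/2$ in total variation. In the first case, this is because $e_ie_i^T$ appears with probability at most $N\pi/m=1/2$. In the second, the Kullback–Leibler divergence is $\frac{N\pi}m\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac3{16}$, and Pinsker's inequality applies.

Let $f_i$ be the learner's prediction on the measurement of $e_ie_i^T$, truncated to $[-1,1]$. The excess risk is at least $\pi\gamma Y$, where
$$Y=\frac1m\sum_{i\le m}(1-\sigma_if_i)\in[0,2].$$
For uniform $\sigma$, the total variation bound gives $\mathbb E[\sigma_if_i]\le1/2$. Thus $\mathbb EY\ge1/2$, and so $\mathbb P(Y\ge1/4)\ge1/7$. The same probability bound then holds for some fixed $\sigma$. □
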